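\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\spn}{\operatorname{span}}

\title{\LARGE\bf
The Exact Growth Rate of Generic Ambiguity
in Linear Networks With Few Unmeasured Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generically locally identifiable linear network can share its
transfer matrix with finitely many other networks of the same topology.
We determine how fast their number can grow when few nodes are
unmeasured, the edge coefficients are independent unknown scalars, and
there are no self-loops. If \(h\ge1\) of the \(n\) nodes are unmeasured,
there are generically at most \(\binom{2h-1}{h}^n\) compatible parameter
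vectors. The base is optimal for every fixed \(h\). Two, three, and four
unmeasured nodes thus give the exact growth rates \(3\), \(10\), and
\(35\) per node. More generally, the bound is attained up to a factor
\(1-o(1)\) in the exponent whenever \(2\le h=o(n)\). For acyclic
networks, the same statements hold with the base
\(\max_{c\ge1}\binom{c+h-1}{h-1}^{h/(c+h)}\). The matching examples have
open sets of real parameters on which all the counted alternatives are
positive and arbitrarily small. Positivity, norm bounds, and
spectral-radius bounds therefore leave both rates unchanged. The upper
bounds come from bilinear equations for the unmeasured responses. The
examples place many real Schubert problems on one set of unmeasured
nodes.
\end{abstract}

\begin{keywords}
Identification, linear networks, Schubert calculus.
\end{keywords}

\section{Introduction}\label{sec:intro}

In a linear network, each node signal is a weighted sum of the signals
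at its in-neighbors, possibly with an external input added. The graph
is given, and the weights must be found from the response of the
measured nodes to the inputs.

A rank test decides whether the weights are generically unique among
nearby choices \cite{LH20}. When the test succeeds, a generic response
leaves a finite list of candidates. The value of the test depends on
how long this list can be, and on whether prior knowledge of signs or
gains shortens it.

Legat and Hendrickx showed that the list has one entry under full
measurement or full excitation \cite{LH24}, and for separable networks
\cite{LH23}. Hansson found a six-node network, with three unmeasured
nodes, whose list has two entries \cite{H26a}. With six more nodes, both
entries can have arbitrarily small spectral radius. That construction
uses coefficients of both signs, and its matrix norms stay large.
Another version of the same work obtains small spectral radii and stable
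strictly proper modules on six nodes, again with two solutions
\cite{H26b}. Disjoint copies of these examples give
\(2^{\lfloor h/3\rfloor}\) solutions with \(h\) unmeasured nodes. This
number does not grow with the measured part of the network.

This paper finds the worst case. For every fixed \(h\ge2\), the longest
generic list on \(n\) nodes has length
\[
 \binom{2h-1}{h}^{n-o(n)} .
\]
The formula remains true when \(h\) grows, provided \(h=o(n)\), and the
upper bound holds for all \(n\) without the error term. One unmeasured
node creates no generic ambiguity, whereas two can create
\(3^{n-o(n)}\) solutions. We also find the exact rate for acyclic
networks, which is \(4^{2/5}\) for \(h=2\). Both rates are attained on
open sets by networks whose coefficients are all positive and
arbitrarily small. As in \cite{H26a}, every edge carries its own unknown
scalar, and self-loops are excluded.

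Several ingredients come from earlier work. Reading coefficients from
the inverse transfer matrix, and using extra edges to absorb selected
entries of it, are ideas of \cite{H26a,H26b}. Schubert calculus was used
to count feedback laws in \cite{BB81}, and low-rank matrix completion is
treated on the Grassmannian in \cite{T20}. Multihomogeneous B\'ezout
bounds are used to count realizations of rigid graphs in \cite{BES20}.
The reality of our solutions rests on a theorem of Vakil \cite{V06}.

Section~\ref{sec:setting} defines the quantities to be counted, and
Section~\ref{sec:upper} bounds them from above.
Sections~\ref{sec:block} and \ref{sec:network} turn an arbitrary
Schubert problem into a network. Section~\ref{sec:main} chooses
problems that meet the upper bounds and works out a small case.
Section~\ref{sec:conclusion} treats stable strictly proper modules.

\section{Network Description and Identifiability}\label{sec:setting}

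We work at one frequency, as in \cite{LH20,H26a}. A \emph{structure}
consists of a directed graph on \(n\) nodes without self-loops, a set of
excited nodes, and a set of measured nodes. Its \(m\) edges carry the
coordinates of \(\theta\in\mathbb C^m\). The entry \(G_{ij}\) of
\(G=G(\theta)\) is the coefficient of the edge from \(j\) to \(i\), or
zero if that edge is absent. The node signals \(w\), inputs \(r\), and
measurements \(y\) satisfy
\begin{equation}\label{eq:network}
 w=Gw+Br,\qquad y=Cw .
\end{equation}
Here \(B\) contains the columns of \(I_n\) at the excited nodes, and
\(C\) contains its rows at the measured nodes. A vector \(\theta\) is
\emph{well posed} if \(T=(I_n-G)^{-1}\) exists. Its transfer matrix is
then \(\Phi(\theta)=CTB\). Its \emph{fiber} is the set of well-posed
vectors with the same transfer matrix.

A structure is \emph{locally identifiable at} \(\theta\) if \(\theta\)
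is isolated in its fiber. It is \emph{generically locally identifiable}
if this is so for almost every \(\theta\). Equivalently, the Jacobian of
\(\Phi\) has generic rank \(m\) \cite[Cor.~4.1]{LH20}. Over the field
\(\mathbb F=\mathbb C(\theta)\) of rational functions, the rank
condition reads
\begin{equation}\label{eq:rank}
 CT\Delta TB=0\quad\Longrightarrow\quad\Delta=0
\end{equation}
for every \(\Delta\in\mathbb F^{n\times n}\) supported on the edges.

Let \(\mathbb F_0\subseteq\mathbb F\) be the field generated over
\(\mathbb C\) by the entries of \(\Phi\). Under \eqref{eq:rank}, the
number \(d=[\mathbb F:\mathbb F_0]\) is finite. The fiber of \(\theta\)
has exactly \(d\) points for all \(\theta\) outside a proper algebraic
set \cite[Prop.~7.16]{H92}. Following the usage for structural equation
models \cite{D16}, we call \(d\) the \emph{degree} of the structure.
Degree one is generic global identifiability.

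Let \(D(n,h)\) be the largest degree of a generically locally
identifiable structure with \(n\) nodes, exactly \(h\) of which are
unmeasured. The excited set is arbitrary. Let \(D_{\rm ac}(n,h)\) be the
same maximum over acyclic graphs. Reversing all edges and exchanging
excitations with measurements transposes \(\Phi\). All results below
therefore also hold with ``unexcited'' in place of ``unmeasured''.

The degree counts complex solutions of any size. For the lower bounds
we ask for more. A structure \emph{has \(N\) small positive solutions}
if, for every \(\varepsilon>0\), there is a nonempty open set
\(W_\varepsilon\subset(0,\varepsilon)^m\) with the following property.
The fiber of each \(\theta\in W_\varepsilon\) contains at least \(N\)
points of \((0,\varepsilon)^m\) at which the structure is locally
identifiable. At all these points the maximum absolute row sum of \(G\),
and hence its spectral radius, is below \(n\varepsilon\).

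Let \(D^+(n,h)\) and \(D^+_{\rm ac}(n,h)\) be the largest such \(N\) in
the two classes above. No proper algebraic set contains a nonempty real
open set, so
\begin{equation}\label{eq:plus}
 D^+(n,h)\le D(n,h),\qquad D^+_{\rm ac}(n,h)\le D_{\rm ac}(n,h).
\end{equation}

For integers \(k\ge1\) and \(c\ge0\), put
\(\sigma_k(c)=\binom{c+k-1}{k-1}\). The two growth rates will be
\begin{equation}\label{eq:bases}
 \beta_h=\sigma_h(h)=\binom{2h-1}{h},\quad
 \alpha_h=\max_{c\ge1}\sigma_h(c)^{h/(c+h)} .
\end{equation}
The maximum over integers \(c\) exists, because the terms are at least
one and tend to one. Note that \(\beta_h\le4^h\) and
\(\alpha_h\le2^h\). Logarithms are natural.

\section{An Upper Bound From the Unmeasured Nodes}\label{sec:upper}

We use the multihomogeneous B\'ezout theorem \cite{MS87}. Consider a
square polynomial system whose variables form groups of sizes
\(k_0,\ldots,k_n\), and suppose equation \(e\) has degree at most
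\(d_{ei}\) in group \(i\). The number of nonsingular solutions is then
at most the coefficient of \(\prod_i z_i^{k_i}\) in
\(\prod_e\sum_i d_{ei}z_i\). We apply this over an algebraic closure
\(\overline{\mathbb F}_0\), which is isomorphic to \(\mathbb C\) as a
field.

The unknowns will be the responses of the unmeasured nodes and at most
\(h-1\) further quantities per node. A measured node can have \(h\)
unmeasured in-neighbors, but only the ratios of their coefficients are
needed. This saving of one variable gives the sharp base.

\begin{proposition}\label{prop:upper}
For all \(1\le h\le n\),
\[
 D(n,h)\le\beta_h^{\,n},\qquad D_{\rm ac}(n,h)\le\alpha_h^{\,n}.
\]
\end{proposition}

\begin{proof}
Fix a structure that satisfies \eqref{eq:rank} and has degree \(d\).
Let \(P\) be its set of unmeasured nodes, and let \(\mathcal N_i\) be
the set of in-neighbors of node \(i\). Put \(P_i=\mathcal N_i\cap P\)
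and \(\kappa_i=|P_i|\). Spans in this proof are over \(\mathbb F\).

\emph{The unmeasured responses determine \(\theta\):}
The rows of \(M=TB\) satisfy
\begin{equation}\label{eq:row}
 M_i-B_i=\sum_{j\in\mathcal N_i}G_{ij}M_j .
\end{equation}
For each \(i\), the rows \(M_j\) with \(j\in\mathcal N_i\) are linearly
independent. Otherwise, a dependence placed in row \(i\) of \(\Delta\)
would give \(\Delta M=0\), contrary to \eqref{eq:rank}.

The measured rows of \(M\) have entries in \(\mathbb F_0\). Collect the
nonconstant entries of the unmeasured rows in a vector
\(\omega\in\mathbb F^\nu\), where \(\nu\le hn\). Cramer's rule applied
to \eqref{eq:row} gives
\begin{equation}\label{eq:generate}
 \mathbb F=\mathbb F_0(\omega).
\end{equation}

\emph{Bilinear equations:}
Let \(S_i=\spn\{M_j:j\in\mathcal N_i\setminus P\}\). We attach a vector
\(\xi_i\in\mathbb F^{k_i}\) and a condition to each node.

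If \(i\in P\), put \(\xi_{ip}=G_{ip}\) for \(p\in P_i\), so that
\(k_i=\kappa_i\). Then
\begin{equation}\label{eq:hiddenrow}
 M_i-B_i-\sum_{p\in P_i}\xi_{ip}M_p\in S_i .
\end{equation}
If \(i\notin P\) and \(\kappa_i\ge1\), choose \(p_i\in P_i\) and put
\(\xi_{ip}=G_{ip}/G_{ip_i}\) for \(p\in P_i\setminus\{p_i\}\), so that
\(k_i=\kappa_i-1\). Dividing \eqref{eq:row} by \(G_{ip_i}\) gives
\begin{equation}\label{eq:measuredrow}
 M_{p_i}+\sum_{p\in P_i\setminus\{p_i\}}\xi_{ip}M_p
 \in S_i+\spn\{M_i-B_i\}.
\end{equation}
The remaining nodes have \(k_i=0\) and no condition. Since there are no
self-loops, \(k_i\le h-1\) in every case.

The subspaces on the right of \eqref{eq:hiddenrow} and
\eqref{eq:measuredrow} are spanned by vectors over \(\mathbb F_0\), so
they are cut out by linear forms over \(\mathbb F_0\). Apply these forms
to the left sides, and regard \(\omega\) and the \(\xi_i\) as variables.
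This gives polynomial equations over \(\mathbb F_0\). Those of node
\(i\) involve only \(\omega\) and \(\xi_i\), and have degree at most one
in each of these groups.

\emph{The solution is nonsingular:}
Let \((\dot\omega,\dot\xi)\), with entries in \(\mathbb F\), be in the
kernel of the Jacobian of these equations at \((\omega,\xi)\). Let
\(\dot M\) contain \(\dot\omega\) in the positions of \(\omega\) and
zeros elsewhere. In particular, \(C\dot M=0\).

We claim that row \(i\) of \((I_n-G)\dot M\) lies in
\(\spn\{M_j:j\in\mathcal N_i\}\). For \(i\in P\), this follows by
linearizing \eqref{eq:hiddenrow}. For \(i\notin P\) with
\(\kappa_i\ge1\), linearize \eqref{eq:measuredrow}, multiply by
\(-G_{ip_i}\), and use \eqref{eq:row}. The other rows are zero.

Thus \((I_n-G)\dot M=\Delta M\) for some \(\Delta\) supported on the
edges, and \(CT\Delta TB=C\dot M=0\). By \eqref{eq:rank}, \(\Delta=0\)
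and \(\dot\omega=0\). The linearized conditions now say that
\(\sum_p\dot\xi_{ip}M_p\) lies in the right side of
\eqref{eq:hiddenrow} or \eqref{eq:measuredrow}. In the second case, the
coefficient of \(M_i-B_i\) must vanish, because this is the only term
that involves \(M_{p_i}\). Independence of the rows then gives
\(\dot\xi_i=0\) in both cases. The Jacobian has full column rank.

\emph{Counting:}
Select a square subsystem with nonzero Jacobian determinant at
\((\omega,\xi)\). Only the equations of node \(i\) involve \(\xi_i\).
The subsystem therefore contains \(k_i+c_i\) of them, with \(c_i\ge0\)
and \(\sum_ic_i=\nu\).

There are \(d\) embeddings of \(\mathbb F\) in
\(\overline{\mathbb F}_0\) that fix \(\mathbb F_0\). Each sends
\((\omega,\xi)\) to a nonsingular solution of this same subsystem, and
the images are distinct by \eqref{eq:generate}. Hence \(d\) is at most
the coefficient of \(z_0^\nu\prod_iz_i^{k_i}\) in
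\(\prod_i(z_0+z_i)^{k_i+c_i}\), that is,
\begin{equation}\label{eq:bezout}
 d\le\prod_{i=1}^n\sigma_{k_i+1}(c_i).
\end{equation}
Each factor is at most \(\sigma_h(c_i)\). The function
\(\log\sigma_h(c)=\sum_{j=1}^{h-1}\log(1+c/j)\) is concave and
nondecreasing for real \(c\ge0\), and the mean of the \(c_i\) is at most
\(h\). Jensen's inequality gives \(d\le\beta_h^{\,n}\).

\emph{Acyclic graphs:}
Put \(\gamma=\alpha_h^{1/h}\ge1\). We first show that
\begin{equation}\label{eq:gamma}
 \sigma_k(c)\le\gamma^{c+k}\qquad(1\le k\le h,\ c\ge0).
\end{equation}
This holds for \(k=h\) by definition. With \(L=c+k\),
\[
 \frac{\sigma_{k+1}(c+1)}{\sigma_k(c)}
 =\frac{L(L+1)}{k(c+1)}\ge\frac{4L}{L+1}\ge4^{1-1/L},
\]
and \(4^{1-1/L}\ge\sigma_k(c)^{2/L}\) because
\(\sigma_k(c)\le2^{L-1}\). Thus \(\sigma_k(c)^{1/(c+k)}\) does not
decrease when \(k\) and \(c\) both increase by one. This proves
\eqref{eq:gamma}.

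In an acyclic graph, \(T_{pj}\) is constant unless \(j\) is a proper
ancestor of \(p\). The proper ancestors and the out-neighbors of \(p\)
are disjoint sets of nodes other than \(p\). Summing over \(p\in P\)
gives \(\nu+\sum_i\kappa_i\le h(n-1)\). By \eqref{eq:gamma}, factor
\(i\) in \eqref{eq:bezout} is at most \(\gamma^{c_i+\kappa_i}\) for
\(i\notin P\), and at most \(\gamma^{c_i+\kappa_i+1}\) for \(i\in P\).
Therefore \(d\le\gamma^{h(n-1)+h}=\alpha_h^{\,n}\).
\end{proof}

Since \(\beta_1=1\), generic local identifiability implies generic
global identifiability when one node is unmeasured. For larger \(h\),
condition \eqref{eq:measuredrow} says that the span of the unmeasured
responses meets a known subspace. This is a Schubert condition, and it
indicates where to look for extremal networks.

\section{A Positive Ambiguity From a Schubert Problem}\label{sec:block}

Fix integers \(1\le g\le h\) and \(q,s\ge1\), and put \(b=h+q\). A
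\emph{Schubert problem} is a list \(\mu=(\mu^1,\ldots,\mu^s)\) of
partitions with
\[
 q\ge\mu^a_1\ge\cdots\ge\mu^a_g\ge0,\qquad \sum_{a,j}\mu^a_j=hq .
\]
Given \(s\) complete flags in \(\mathbb C^b\), let \(F_{aj}\) be the
member of flag \(a\) with dimension \(q+j-\mu^a_j\). A solution is an
\(h\)-dimensional subspace \(\Lambda\) such that
\begin{equation}\label{eq:schubert}
 \dim(\Lambda\cap F_{aj})\ge j\qquad(1\le a\le s,\ 1\le j\le g).
\end{equation}
Write \(\mathsf s_\mu\) for the Schur function of a partition, and
\((q^h)\) for the rectangle with \(h\) rows of length \(q\). Let
\(N(\mu)\) be the coefficient of \(\mathsf s_{(q^h)}\) in
\(\mathsf s_{\mu^1}\cdots\mathsf s_{\mu^s}\).

We need two known results. First, for a nonempty Zariski open set of
tuples of flags there are exactly \(N(\mu)\) solutions. Each is a
transverse intersection point of the open Schubert cells, so equality
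holds in \eqref{eq:schubert} \cite{K74}, \cite[Sec.~9.4]{F97}. Second,
for a Zariski dense set of real tuples there are \(N(\mu)\) real
solutions \cite[Prop.~2.4 and Sec.~4.2]{V06}. Some real tuple therefore
has both properties. By the implicit function theorem, its solutions
stay real and move continuously under small real changes of the flags.

We encode the problem in a polynomial map. Its arguments are a matrix
\(R\in\mathbb C^{h\times b}\), matrices
\(Z_a\in\mathbb C^{q\times b}\), and row vectors
\(\ell_{aj}\in\mathbb C^h\) and \(u_{aj}\in\mathbb C^q\). The last
\(\mu^a_j\) entries of \(u_{aj}\) are fixed at zero, and all other
entries are free. Let \(R_0\) consist of the first \(h\) columns of
\(R\), and define
\begin{equation}\label{eq:psi}
 \Psi(R,Z,\ell,u)=(R_0,Z,v),\quad v_{aj}=\ell_{aj}R-u_{aj}Z_a .
\end{equation}
The number of free arguments is
\[
 hb+sqb+sgb-hq=h^2+sqb+sgb,
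\]
which is also the number of components of \(\Psi\). We call a point
\emph{positive} if all its free entries are positive.

\begin{lemma}\label{lem:block}
Suppose \(N=N(\mu)\ge1\). There are \(N\) distinct positive points that
have the same image under \(\Psi\) and at which the Jacobian of \(\Psi\)
is nonsingular.
\end{lemma}

\begin{proof}
Take real flags as above, with solutions
\(\Lambda_1,\ldots,\Lambda_N\). All spaces in this proof are real.

\emph{Common data:}
Choose a linear form \(f\) that is nonzero on each of the lines
\(\Lambda_k\cap F_{a1}\), and put \(f_{a1}=f\). For \(j\ge2\), equality
in \eqref{eq:schubert} shows that
\(\Lambda_k\cap F_{aj}\not\subseteq F_{a,j-1}\). We can therefore choose
a form \(f_{aj}\) that vanishes on \(F_{a,j-1}\) but on none of the
spaces \(\Lambda_k\cap F_{aj}\).

The map \(\pi_a=(f_{a1},\ldots,f_{ag})\) sends \(F_{aj}\) into
\(\mathbb R^j\times\{0\}\). It sends each \(\Lambda_k\cap F_{aj}\)
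bijectively onto that space, since its matrix in a basis adapted to the
flag is triangular with nonzero diagonal. The spaces
\(K_{aj}=F_{aj}\cap\ker\pi_a\) are thus nested in \(j\), have dimension
\(q-\mu^a_j\), and satisfy
\begin{equation}\label{eq:split}
 F_{aj}=K_{aj}\oplus(\Lambda_k\cap F_{aj})\qquad(1\le k\le N).
\end{equation}
Choose \(Z_a\) with nonzero rows so that, for every \(j\), its first
\(q-\mu^a_j\) rows are a basis of \(K_{aj}\). Choose
\(v_{aj}\in F_{aj}\) so that the first \(j\) entries of
\(\pi_a(v_{aj})\) equal one. Then
\begin{equation}\label{eq:flag}
 F_{aj}=K_{aj}\oplus\spn\{v_{a1},\ldots,v_{aj}\}.
\end{equation}
By \eqref{eq:split}, there are unique decompositions
\begin{equation}\label{eq:decompose}
 v_{aj}=x^k_{aj}-u^k_{aj}Z_a,\qquad x^k_{aj}\in\Lambda_k\cap F_{aj},
\end{equation}
in which \(u^k_{aj}\) has the required zeros. Since \(f\) vanishes on
\(K_{aj}\), we have \(f(x^k_{aj})=1\).

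\emph{Positive entries:}
Choose a form \(\varphi_1\) near \(f\) that is positive on all
\(x^k_{aj}\) and nonzero on all rows of the \(Z_a\). Change the signs of
rows, and of the matching entries of the \(u^k_{aj}\), to make
\(\varphi_1\) positive on every row. Next subtract from \(v_{aj}\) a
large multiple of the sum of the first \(q-\mu^a_j\) rows of \(Z_a\).
This preserves \eqref{eq:flag} and the \(x^k_{aj}\), and it makes the
free entries of every \(u^k_{aj}\) positive.

The form \(\varphi_1\) vanishes on no \(\Lambda_k\). Extend it
generically to a basis \(\varphi_1,\ldots,\varphi_b\) of forms. Then
\(\varphi=(\varphi_1,\ldots,\varphi_h)\) maps every \(\Lambda_k\)
bijectively onto \(\mathbb R^h\). The finitely many vectors
\(\varphi(x^k_{aj})\) have positive first entries. Hence they are
combinations with positive weights of the vertices
\(e_1,\ldots,e_h\) of a sufficiently large simplex in the hyperplane
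where the first entry is one. Let row \(i\) of \(R^k\) be the vector of
\(\Lambda_k\) that \(\varphi\) sends to \(e_i\). Then
\(x^k_{aj}=\ell^k_{aj}R^k\) with \(\ell^k_{aj}\) positive.

Finally, express all vectors of \(\mathbb R^b\) in the coordinates
\[
 \varphi_1,\quad\varphi_1+\delta\varphi_2,\quad\ldots,\quad
 \varphi_1+\delta\varphi_b .
\]
For small \(\delta>0\), all entries of all \(R^k\) and \(Z_a\) are
positive. The first \(h\) coordinates are an invertible linear function
of \(\varphi\), so the \(R^k\) share one invertible block \(R_0\). By
\eqref{eq:decompose}, the positive points \((R^k,Z,\ell^k,u^k)\) have
the common image \((R_0,Z,v)\). They are distinct because \(R^k\) has
row space \(\Lambda_k\).

\emph{Nonsingular Jacobians:}
Give \((R_0,Z,v)\) an arbitrary small real perturbation.
Equation~\eqref{eq:flag} defines nearby nested spaces \(F_{aj}\), which
extend to nearby complete flags. The solutions \(\Lambda_k\) move
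continuously. So do the spaces \(\Lambda_k\cap F_{aj}\), whose
dimensions stay fixed. Hence \eqref{eq:split} persists, and
\(x^k_{aj}\) and \(u^k_{aj}\) move continuously. The same holds for the
basis \(R^k\) of \(\Lambda_k\) with first block \(R_0\), and for
\(\ell^k_{aj}\).

Every point of a real open set thus has \(N\) distinct positive
preimages. By Sard's theorem, one of these points is a regular value of
\(\Psi\).
\end{proof}

\section{Sharing the Unmeasured Nodes}\label{sec:network}

We now place \(t\ge1\) independent copies of \(\Psi\) in one network.
All copies use the same unmeasured nodes and the same auxiliary nodes,
so the cost of these nodes is paid once. There are four groups:
\begin{itemize}
\item \(P\) has \(h\) nodes, which are excited and unmeasured.
\item \(Q\) has \(h\) nodes, which are measured and unexcited.
\item \(A\) consists of \(s\) sets of \(q\) nodes, which are measured
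and unexcited.
\item \(V\) consists of \(t\) blocks \(V_1,\ldots,V_t\) of \(b\) nodes,
which are excited and measured. The first \(h\) nodes of each block are
its \emph{anchors}.
\end{itemize}
Each triple \((p,a,j)\) with \(p\le t\), \(a\le s\), and \(j\le g\) has
a \emph{receiver} node. In the \emph{feedback version}, which requires
\(sg\le b\), the receivers with first index \(p\) are distinct nodes of
\(V_p\). In the \emph{acyclic version}, the receivers are additional
excited and measured nodes. The two versions have
\begin{equation}\label{eq:nodes}
 2h+sq+tb\qquad\text{and}\qquad 2h+sq+t(b+sg)
\end{equation}
nodes, respectively. The node equations are
\begin{equation}\label{eq:nodeeq}
\begin{split}
 w_A&=Zw_V,\qquad w_P=Jw_V+r_P,\\
 w_Q&=Xw_P+\widehat Rw_V,\\
 w_i&=\ell_iw_P+L_iw_Q+u_iw_A+Y_iw_V+r_i ,
\end{split}
\end{equation}
where \(i\) runs over the receivers. A node of \(V\) that is not a
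receiver has \(w_i=r_i\).

The matrix \(X\) is diagonal, and \(J\) is zero in the anchor columns.
For the receiver \(i=(p,a,j)\), the row \(Y_i\) is zero on \(V_p\), and
\(u_i\) is supported on the first \(q-\mu^a_j\) nodes of set \(a\) in
\(A\). Every other entry in \eqref{eq:nodeeq} is an edge with its own
unknown coefficient. There are no self-loops. In the acyclic version,
all edges point forward in the order \(V,P,A,Q\), receivers.

For invertible \(X\), put \(R=X^{-1}\widehat R\) and define
\begin{equation}\label{eq:theta}
\begin{split}
 \Theta(\theta)=\big(&X,\ Z,\ R+J,\ (\ell_iX^{-1}+L_i)_i,\\
 &(\ell_iR-u_iZ-Y_i)_i\big),
\end{split}
\end{equation}
where only the diagonal entries of \(X\) are listed.

\begin{lemma}\label{lem:inverse}
Two well-posed parameter vectors with invertible \(X\) have the same
transfer matrix if and only if they have the same value of \(\Theta\).
\end{lemma}

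\begin{proof}
Substitute \(w_A=Zw_V\) and \(w_P=X^{-1}w_Q-Rw_V\) in
\eqref{eq:nodeeq}. This gives
\[
\begin{split}
 r_P={}&X^{-1}w_Q-(R+J)w_V,\\
 r_i={}&w_i-(\ell_iX^{-1}+L_i)w_Q+(\ell_iR-u_iZ-Y_i)w_V
\end{split}
\]
for the receivers \(i\), together with \(r_i=w_i\) for the other nodes
of \(V\). Thus \(r=Hy_0\), where \(y_0\) lists the measured signals
outside \(A\). The matrix \(H\) is square because \(|P|=|Q|\). The pair
\((H,Z)\) and the value \(\Theta(\theta)\) determine each other.

Let \(\Phi_0\) be the transfer matrix from \(r\) to \(y_0\). Then
\(H\Phi_0=I\), so \(\Phi_0=H^{-1}\). Its rows \(\Phi_V\) at the nodes of
\(V\) are independent, and the remaining rows of \(\Phi\) are
\(Z\Phi_V\). Hence \(\Phi\) and \((H,Z)\) also determine each other.
\end{proof}

\begin{proposition}\label{prop:network}
If \(N(\mu)\ge1\), the acyclic version is generically locally
identifiable and has \(N(\mu)^t\) small positive solutions. If also
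\(sg\le b\), the same holds for the feedback version.
\end{proposition}

\begin{proof}
Use \(R\) as a coordinate in place of \(\widehat R\). The columns of
\(R\) and \(Z\) in \(V_p\), with the rows \(\ell_i,u_i\) of the
receivers \((p,a,j)\), form one argument of \(\Psi\). Different blocks
use disjoint coordinates. Since \(J\) vanishes on the anchors and
\(Y_i\) vanishes on the block of \(i\), the entries of \(\Theta\)
include \(X\) and the \(t\) values of \(\Psi\).

The remaining entries of \(\Theta\) correspond one-to-one to the free
entries of \(J,L_i,Y_i\). Each equals that free entry, up to sign, plus
a function of \(X\) and the block arguments. The Jacobian of \(\Theta\)
is therefore square and block triangular. Up to sign, its determinant is
the product of the \(t\) Jacobian determinants of \(\Psi\).

Set \(X=I_h\), and choose in each block one of the points from
Lemma~\ref{lem:block}. Choose the free entries of \(J,L_i,Y_i\) so that
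the corresponding entries of
\[
 R+J,\qquad \ell_i+L_i,\qquad Y_i+u_iZ-\ell_iR
\]
all equal one large constant, the same for all \(N(\mu)^t\) choices.
We obtain \(N(\mu)^t\) distinct positive parameter vectors with a common
value of \(\Theta\) and nonsingular Jacobians.

For \(\tau\ne0\), rescale the edge coefficients by
\begin{equation}\label{eq:scale}
\begin{split}
 (X,Z,J,L_i)&\mapsto\tau(X,Z,J,L_i),\\
 (\widehat R,\ell_i,u_i)&\mapsto\tau^2(\widehat R,\ell_i,u_i),\qquad
 Y_i\mapsto\tau^3Y_i .
\end{split}
\end{equation}
The first four components of \eqref{eq:theta} are multiplied by
\(\tau\), and the last by \(\tau^3\). The rescaled vectors thus still
have a common value of \(\Theta\) and nonsingular Jacobians. For small
\(\tau>0\), they are well posed and lie in \((0,\varepsilon)^m\).

By the inverse function theorem, they have disjoint well-posed
neighborhoods in \((0,\varepsilon)^m\) that \(\Theta\) maps
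diffeomorphically onto one open set. By Lemma~\ref{lem:inverse}, the
structure is locally identifiable at every well-posed point where \(X\)
and the Jacobian of \(\Theta\) are nonsingular, and any of these
neighborhoods serves as \(W_\varepsilon\). The Jacobian determinant is a
nonzero rational function, so local identifiability is generic.
\end{proof}

Isolated excited and measured nodes can be added without affecting
Proposition~\ref{prop:network}. Every node count above those in
\eqref{eq:nodes} is therefore available too.

\section{The Exact Growth Rates}\label{sec:main}

It remains to find Schubert problems with enough solutions. For fixed
\(h\), one-row partitions suffice.

\begin{lemma}\label{lem:fixed}
Let \(h\ge2\) and \(c,k\ge1\). Put \(g=1\), \(s=(k+h-1)kh\),
\(q=(k+h-1)kc\), and \(\mu^a=(c)\) for every \(a\). Then
\[
 \frac{\log N(\mu)}{s}\ge\frac{k}{k+h-1}
 \Big(\log\sigma_h(c)-\frac hk\log(kc+1)\Big).
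\]
\end{lemma}

\begin{proof}
By Pieri's rule \cite{F97}, \(N(\mu)\) counts the chains of Young
diagrams from the empty diagram to \((q^h)\) in which each step adds
\(c\) boxes, no two in one column. A step is described by the numbers of
boxes added to the \(h\) rows. There are \(\sigma_h(c)\) nonnegative
integer vectors of length \(h\) with sum \(c\).

Among the sequences of \(k\) such vectors, at least
\(\sigma_h(c)^k/(kc+1)^h\) have the same vector sum. Take any \(h\)
sequences from this family, shift the coordinates of the \(i\)th
cyclically by \(i\) places, and concatenate them. Call the result a
\emph{round}. A round adds exactly \(kc\) boxes to every row.

Begin a chain by giving row \(i\) the length \((h-i)kc\), working from
the top row down and adding \(c\) boxes to one row in each step. Then
perform any \(k\) rounds. Consecutive rows differ by \(kc\) at the start
of a round, so no row passes the length that the row above had at that
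time. Every step of the round is therefore allowed. The top row now has
length \(q\). Complete the other rows from the top down, \(c\) boxes at
a time. Different choices give different chains, so
\[
 N(\mu)\ge\big(\sigma_h(c)^k/(kc+1)^h\big)^{hk}.
\]
Taking logarithms and dividing by \(s\) proves the claim.
\end{proof}

When \(h\) is almost as large as \(n\), these problems need too many
auxiliary nodes. The next lemma uses a bounded number of flags, so that
\(sq=O(h)\).

\begin{lemma}\label{lem:large}
Fix \(k\ge2\), and put \(g=\lceil h/k\rceil\), \(s=k^2\), and \(q=sg\).
There are Schubert problems with these parameters for which
\[
 \liminf_{h\to\infty}\frac{\log N(\mu)}{hq}\ge\eta_k,
\]
where \(\eta_k=\log4-\big(2+\log(k+1)+\log(k^2+1)\big)/k\).
\end{lemma}

\begin{proof}
Split \(q\) variables into \(s\) groups of size \(g\), expand
\(\mathsf s_{(q^h)}\) in Schur polynomials of the groups, and set all
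variables to one. The Littlewood--Richardson rule \cite{F97} gives
\begin{equation}\label{eq:branch}
 \mathsf s_{(q^h)}(1^q)
 =\sum_\mu N(\mu)\prod_{a=1}^s\mathsf s_{\mu^a}(1^g),
\end{equation}
where the sum is over the Schubert problems with the stated parameters.
Since \(q>h\), Weyl's dimension formula evaluates the left side as
\[
\begin{split}
 \prod_{i=1}^h\prod_{j=h+1}^q\Big(1+\frac q{j-i}\Big)
 &\ge\prod_{j=h+1}^q\Big(1+\frac qj\Big)^h\\
 &=\binom{2q}{q}^h\binom{q+h}{h}^{-h}.
\end{split}
\]
The sum of \(\mathsf s_{\mu^a}(1^g)\) over all possible \(\mu^a\) counts
semistandard tableaux with at most \(g\) rows, row lengths at most
\(q\), and entries at most \(g\). Each row has at most
\(\binom{q+g}{g}\) possible contents. The products in \eqref{eq:branch}
therefore sum to at most \(\binom{q+g}{g}^{gs}\), and some \(\mu\) has
\[
 N(\mu)\ge\binom{2q}{q}^h\binom{q+h}{h}^{-h}\binom{q+g}{g}^{-q}.
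\]
Using \(\log\binom xy\le y(1+\log(x/y))\), we obtain
\[
\begin{split}
 \frac{\log N(\mu)}{hq}\ge{}&\frac1q\log\binom{2q}{q}
 -\frac hq\Big(1+\log\Big(1+\frac qh\Big)\Big)\\
 &-\frac gh\big(1+\log(1+s)\big).
\end{split}
\]
As \(h\to\infty\), we have \(q/h\to k\) and \(g/h\to1/k\), so the right
side tends to \(\eta_k\).
\end{proof}

\begin{theorem}\label{thm:main}
Let \(h=h(n)\) satisfy \(h\ge2\) and \(h/n\to0\). As \(n\to\infty\),
\[
\begin{split}
 \beta_h^{\,n-o(n)}&\le D^+(n,h)\le D(n,h)\le\beta_h^{\,n},\\
 \alpha_h^{\,n-o(n)}&\le D^+_{\rm ac}(n,h)\le D_{\rm ac}(n,h)
 \le\alpha_h^{\,n}.
\end{split}
\]
In particular, for every fixed \(h\ge2\),
\[
 D(n,h)^{1/n}\to\binom{2h-1}{h},\qquad
 D_{\rm ac}(n,h)^{1/n}\to\alpha_h ,
\]
and the limits are the same for small positive solutions.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:upper} and \eqref{eq:plus}, it suffices to show
that
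\[
 \frac{\log D^+(n,h)}{n\log\beta_h}\qquad\text{and}\qquad
 \frac{\log D^+_{\rm ac}(n,h)}{n\log\alpha_h}
\]
have lower limits at least one. Every subsequence of \(h(n)\) has a
further subsequence that is constant or tends to infinity, so we may
treat these two cases separately. In each, we apply
Proposition~\ref{prop:network} with the largest \(t\) for which the node
count \eqref{eq:nodes} is at most \(n\), and add isolated nodes.

\emph{Constant \(h\):}
Take the problem of Lemma~\ref{lem:fixed} with \(c=h\) and \(k\) fixed.
Then \(b=s+h\), so the feedback version exists, and \(t/n\to1/(s+h)\).
Hence
\[
 \liminf_{n\to\infty}\frac{\log D^+(n,h)}n\ge\frac{\log N(\mu)}{s+h}.
\]
As \(k\to\infty\), the right side has lower limit at least
\(\log\sigma_h(h)=\log\beta_h\).

For the acyclic version, let \(c\) attain the maximum in
\eqref{eq:bases}. A block with its receivers has
\(b+s=h+s(c+h)/h\) nodes. The same two limits give the lower bound
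\[
 \frac h{c+h}\log\sigma_h(c)=\log\alpha_h .
\]

\emph{Growing \(h\):}
Take the problems of Lemma~\ref{lem:large}, with \(k\) fixed and large
enough that \(\eta_k>0\). Here \(sg=q\le b\), so both versions exist.
The \(2h+sq\) shared nodes and the size of a block are \(O(h)=o(n)\).
Thus \(t\sim n/(h+q)\) in the feedback version and \(t\sim n/(h+2q)\) in
the acyclic version. It follows that
\[
\begin{split}
 \liminf\frac{\log D^+(n,h)}{hn}&\ge\frac{k}{k+1}\,\eta_k,\\
 \liminf\frac{\log D^+_{\rm ac}(n,h)}{hn}&\ge\frac{k}{2k+1}\,\eta_k .
\end{split}
\]
As \(k\to\infty\), the right sides tend to \(\log4\) and \(\log2\).
Since \(\beta_h\le4^h\) and \(\alpha_h\le2^h\), this completes the
proof.
\end{proof}

\subsection{An explicit pair with two unmeasured nodes}

The problem with \(h=q=2\), \(g=1\), \(s=4\), and \(\mu^a=(1)\) asks for
the two lines that meet four given lines in projective three-space.
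Here the points of Lemma~\ref{lem:block} can be written down. Dropping
the index \(j\), take
\[
 R=\begin{pmatrix}2&1&1&1\\1&2&1&1\end{pmatrix},\qquad
 R'=\begin{pmatrix}2&1&2&1\\1&2&1&2\end{pmatrix},
\]
and, for \(a=1,\ldots,4\),
\[
\begin{aligned}
 \ell_a&=(1,a),&\qquad \ell'_a&=(2,a^2+1),\\
 u_a&=(1,0),& u'_a&=(2,0).
\end{aligned}
\]
Let both rows of \(Z_a\) be the positive vector
\(\ell'_aR'-\ell_aR\). Then \(\ell_aR-u_aZ_a=\ell'_aR'-u'_aZ_a\), so the
two points have the same image.

A vector in the kernel of the Jacobian at the first point has
\(\dot Z=0\) and \(\dot R=(0\ \ U)\) with \(U\) of size \(2\times2\).
Reducing \(\dot v_a=0\) modulo the row space of \(R\) gives
\(\ell_aU=\dot u_{a1}\ell'_a\), where \(\dot u_{a1}\) is the free entry
of \(\dot u_a\). The determinant with rows \(\ell_aU\) and \(\ell'_a\)
therefore vanishes for four values of \(a\). It is a combination of
\(2\), \(2a\), \(a^2+1\), and \(a(a^2+1)\) whose coefficients are the
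entries of \(U\), up to sign. Hence \(U=0\), and then \(\dot u\) and
\(\dot\ell\) vanish. At the second point the argument is the same, with
\(\ell_a\) and \(\ell'_a\) exchanged.

The feedback version has \(12+4t\) nodes, two of them unmeasured, and
\(2^t\) small positive solutions.

\subsection{Values of the rates}

The first values in \eqref{eq:bases} are as follows.
\[
\begin{array}{c|cccc}
 h&1&2&3&4\\ \hline
 \beta_h&1&3&10&35\\
 \alpha_h&1&4^{2/5}&15^{3/7}&56^{4/9}
\end{array}
\]
For \(h\to\infty\) with \(h=o(n)\), the proof of
Theorem~\ref{thm:main} gives
\[
 \log_2D(n,h)\sim2hn,\qquad \log_2D_{\rm ac}(n,h)\sim hn .
\]
In this range, the worst case leaves two undetermined bits per node for
each missing sensor. Excluding feedback leaves one.

\section{Transfer Functions and Conclusions}\label{sec:conclusion}

\subsection{Stable strictly proper networks}

The scaling \eqref{eq:scale} is valid for every complex \(\tau\ne0\).
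Let \(\lambda\) be the discrete-time frequency variable, and apply the
scaling with \(\tau=\tau_0/\lambda\) to the \(N(\mu)^t\) positive vectors
in the proof of Proposition~\ref{prop:network}. Every edge then carries
a positive gain and a delay of one, two, or three samples. The delay
depends only on the edge.

Given \(0<\varepsilon<1\), choose \(\tau_0>0\) so that all these networks
have absolute row sums below \(\varepsilon\) on \(|\lambda|\ge1\). Each
\((I_n-G(\lambda))^{-1}\) is then proper and has no poles in that
region. By Lemma~\ref{lem:inverse}, the transfer matrices agree there,
and hence as rational functions. The numbers of alternatives in
Theorem~\ref{thm:main} are therefore also reached by stable networks
with strictly proper modules and identical responses at all frequencies.
This statement concerns modules with prescribed delays and unknown
gains. It makes no claim about generic modules with several free
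coefficients.

\subsection{Conclusions}

When \(h=o(n)\) nodes are unmeasured, the ambiguity left by the local
rank test grows at the exact rate \(\binom{2h-1}{h}\) per node in the
worst case, and at the rate \(\alpha_h\) without feedback. Knowing that
the coefficients are positive and small does not change either rate.

The proof gives no lower bound on the size of the sets
\(W_\varepsilon\). When \(h\) is a fixed fraction of \(n\),
Proposition~\ref{prop:upper} still applies, but we have not determined
the sharp constant in the exponent. Our examples are dense, and the
sharp growth in terms of the number of edges is also left open.

\end{document}
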